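\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}

\newcommand{\nO}{\mathrm{O}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\binsum}[2]{\binom{#1}{{\downarrow}#2}}
\newcommand{\half}{\lfloor m/2\rfloor}
\newcommand{\sqf}[1]{\langle #1\rangle}

\begin{document}

\begin{frontmatter}
\title{Evaluating permanents with a shifted Ryser formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\end{frontmatter}

Let $A=(a_{ij})$ be a matrix with rows indexed by $M\doteq\{1,\ldots,m\}$ and
columns by $N\doteq\{1,\ldots,n\}$, where $1\le m\le n$. Its {\em permanent} is
\[
  \per A\;\doteq\;\sum_{\sigma\colon M\to N\text{ injective}}
  a_{1\sigma(1)}\,a_{2\sigma(2)}\cdots a_{m\sigma(m)}\;.
\]
The entries belong to a {\em semiring} with $0$ and $1$. Thus addition commutes,
but in general we cannot subtract, and the order of the factors matters.

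Bj\"orklund, Husfeldt, Kaski, and Koivisto \cite{BHKK} bounded the cost of
evaluating $\per A$ in four settings: with or without subtraction, and with or
without commutativity. This note gives a short, self-contained proof of all four
bounds. The new step concerns arbitrary rings, the hardest of the four cases.
Ryser's formula \cite{Ryser} is a weighted sum over sets of columns, and its
weight is zero on the $n-m$ largest set sizes. We observe that the formula stays
true when this run of zeros is shifted. With the zeros in the middle, only sets
of at most $m/2$ columns and their complements remain, and it suffices to add up
the terms.

As in \cite{BHKK}, {\em time} counts arithmetic operations in the semiring
(including subtractions in a ring), and {\em space} counts the semiring elements
held in working memory. The input is read-only. We write
$\binsum{n}{r}$ for the number of subsets of $N$ with at most $r$ elements.

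\begin{thm}\label{thm:main}
For $1\le m\le n$, the following resources suffice to evaluate the permanent of
an $m\times n$ matrix:
\begin{enumerate}
\item[(i)] over a semiring,
time $\nO\big(m\binsum{n}{m}\big)$ and space $\nO\big(\binsum{n}{m}\big)$;
\item[(ii)] over a commutative semiring,
time $\nO\big(m(n-m+1)2^m\big)$ and space $\nO(2^m)$;
\item[(iii)] over a ring,
time $\nO\big(m\binsum{n}{\half}\big)$, or $\nO(n)$ if $m=1$, and space $\nO(m)$;
\item[(iv)] over a commutative ring,
time $\nO\big((mn-m^2+n)2^m\big)$ and space $\nO(n)$.
\end{enumerate}
\end{thm}

This contains \cite[Theorem~1]{BHKK}, where the space bounds in (ii) and (iii)
are $\nO((n-m+1)2^m)$ and $\nO\big(\binsum{n}{m/2}\big)$. Part (iii) is stated
there with $m/2$ and argued for even $m$. Our version covers either rounding,
except that for $m=1$ one has to round up, since $n$ entries must be added.

The proof of (iii) in \cite{BHKK} splits the rows into two halves, tabulates the
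subpermanents of each half, and joins the tables by a theorem on sums over
disjoint pairs of sets \cite{Halves,Kennes}. That theorem in turn rests on an
inclusion--exclusion identity and a trimmed fast zeta transform. Our proof of
(iii) needs no splitting, no tables of subpermanents, and no transform. It also
avoids the extra time factor $3^{m/2}$ that \cite{BHKK} mentions as the price of
space $\nO(m)$. The closest precedent, and the model for our identity, is Lee's
decomposition of elementary symmetric polynomials into powers of linear forms
\cite{Lee}. Pratt \cite{Pratt} used it to sum the squarefree coefficients of a
complex form of degree $m$, in polynomial space, from $\binsum{n}{\half}$ values
at $\pm1$ points. That formula has similar binomial weights, but it divides by
$2^{m-1}$ for odd $m$ and needs a separate version for even $m$. In particular,
it does not give (iii) in characteristic two. Theorem~\ref{thm:shift} below is a
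division-free counterpart at $0/1$ points, which we have not seen elsewhere. Our
algorithms for (i), (ii), and (iv) are in substance those of \cite{BHKK}, the
first going back to Bellman, Held, and Karp \cite{Bellman,HeldKarp}. We describe
them by squarefree monomials, in the manner of Koutis and Williams \cite{KW}, so
that (iv) follows at once from the tools for (ii) and (iii).

We start by encoding the permanent in two polynomials. Indeterminates commute
with each other and with the semiring, and a {\em form} is a homogeneous
polynomial. For a form $F$ in indeterminates $x_u$, $u\in U$, let $F_S$ be the
coefficient of the squarefree monomial $\prod_{u\in S}x_u$, and put
$\sqf{F}\doteq\sum_{S\subseteq U}F_S$. From the linear forms
$r_i\doteq\sum_{j\in N}a_{ij}x_j$ and $c_j\doteq\sum_{i\in M}a_{ij}x_i$ of the
rows and columns, build
\[
  P\;\doteq\;r_1r_2\cdots r_m\;,\qquad
  Q\;\doteq\sum_{1\le j_1<\cdots<j_m\le n}c_{j_1}c_{j_2}\cdots c_{j_m}\;.
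\]
These are forms of degree $m$, with $U=N$ and $U=M$, respectively. When either
is multiplied out, a squarefree term picks $m$ entries of $A$ in distinct rows
and distinct columns, and each such choice occurs once. The entries appear in
row order in $P$ and in column order in $Q$. Hence $\per A=\sqf{P}$ always, and
$\per A=\sqf{Q}$ if multiplication commutes.

In semirings, we multiply out and keep only the squarefree coefficients. This is
possible because, for a linear form $\ell=\sum_u b_ux_u$,
\begin{equation}\label{eq:step}
  (F\ell)_S\;=\;\sum_{u\in S}F_{S\setminus\{u\}}\,b_u\;.
\end{equation}
Building $P$ from left to right applies \eqref{eq:step} once to each nonempty
$S\subseteq N$ with $|S|\le m$, at cost $\nO(m)$. This proves
Theorem~\ref{thm:main}(i).

In commutative semirings, we build $Q$ instead, by the usual recurrence for
elementary symmetric polynomials. Set $q_0=1$ and $q_1=\cdots=q_m=0$, and run
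\begin{equation}\label{eq:loop}
  \text{for }t=0,\ldots,n-m:\quad
  \text{for }k=1,\ldots,m:\quad
  q_k\leftarrow q_k+q_{k-1}\,c_{k+t}\;.
\end{equation}
By induction, step $(t,k)$ leaves in $q_k$ the sum of $c_{j_1}\cdots c_{j_k}$
over $j_1<\cdots<j_k\le k+t$: the two summands account for $j_k<k+t$ and
$j_k=k+t$. So $q_m=Q$ at the end. As $q_k$ has degree $k$, we store just one
coefficient for each $S\subseteq M$, and update it by \eqref{eq:step} once for
each $t$, at cost $\nO(m)$. This proves Theorem~\ref{thm:main}(ii).

In rings, we read $\sqf{F}$ off the values of $F$. For $X\subseteq U$, let
$F(X)$ be the value at $x_u=1$ for $u\in X$ and $x_u=0$ otherwise. Since $0$ and
$1$ commute with everything, this substitution respects products. For integers
$p$ and $d\ge0$, let $\binom{p}{d}$ be the coefficient of $z^d$ in the integer
power series $(1+z)^p$. Here $p$ may be negative, and $\binom{p}{d}=0$ for
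$0\le p<d$.

\begin{thm}\label{thm:shift}
Let $F$ be a form of degree $m$ over a ring, with indeterminates indexed by a
set $U$ of size $m+d$, where $d\ge0$. Then, for every integer $h$,
\begin{equation}\label{eq:shift}
  \sqf{F}\;=\;\sum_{X\subseteq U}(-1)^{|U\setminus X|}\binom{|X|-h}{d}F(X)\;.
\end{equation}
\end{thm}

\begin{proof}
Consider a monomial of $F$, and let $S$ index the indeterminates that occur in
it. Its coefficient contributes to $F(X)$ exactly when $S\subseteq X$. Its total
weight on the right of \eqref{eq:shift} is therefore the coefficient of $z^d$ in
\[
  \sum_{S\subseteq X\subseteq U}(-1)^{|U\setminus X|}(1+z)^{|X|-h}
  \;=\;(1+z)^{|S|-h}\,z^{|U\setminus S|}\;,
\]
where each element of $U\setminus S$ has supplied a factor $(1+z)-1$. If the
monomial is squarefree, then $|U\setminus S|=d$ and the weight is $1$. Otherwise
$|U\setminus S|>d$ and the weight is $0$.
\end{proof}

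Take $F=P$ and $d=n-m$. The choice $h=m+1$ gives Ryser's formula. We choose
$h=\lceil m/2\rceil$. The terms with $h\le|X|<h+d$ vanish, which leaves
\begin{equation}\label{eq:per}
  \per A\;=\sum_{\substack{X\subseteq N\\
     |X|<m/2\ \text{or}\ |N\setminus X|\le m/2}}
  (-1)^{n-|X|}\binom{|X|-\lceil m/2\rceil}{n-m}\,r_1(X)\cdots r_m(X)\;.
\end{equation}
For example, when $m=3$ this says
\[
  \per A\;=\;\sum_{j\in N}P(\{j\})-\sum_{j\in N}P(N\setminus\{j\})+(n-2)P(N)\;.
\]

It remains to count operations. The case $m=1$ is trivial, so let $m\ge2$ and
put $B\doteq\binsum{n}{\half}>n$. The sum \eqref{eq:per} has at most $2B$ terms.
Visit the small sets by depth-first search from $\emptyset$, and the large sets
likewise from $N$, inserting or deleting one column in each of the $\nO(B)$
steps. The $m$ values $r_i(X)$ take $\nO(mn)$ operations to initialize, and
$\nO(m)$ per step to update and multiply. Keep one running total of the products
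for each of the $m+1$ sizes of $X$, and apply the integer weights at the end by
repeated addition. Every size is $h-1-i$ or $h+d+i$ with $0\le i\le\half$, and
in both cases the weight has absolute value
$\binom{d+i}{i}\le\binom{n}{i}\le B$. Altogether we use time $\nO(mB)$ and space
$\nO(m)$. This proves Theorem~\ref{thm:main}(iii).

In commutative rings, take $F=Q$ and $d=0$ in Theorem~\ref{thm:shift}:
\[
  \per A\;=\;\sum_{X\subseteq M}(-1)^{m-|X|}\,Q(X)\;.
\]
Visit the $2^m$ sets $X$ by depth-first search, now maintaining the $n$ values
$c_j(X)$, and obtain $Q(X)$ by running \eqref{eq:loop} on these ring elements.
The time per set is $\nO(n+m(n-m+1))=\nO(mn-m^2+n)$, and the space is $\nO(n)$.
This proves Theorem~\ref{thm:main}(iv).

We close by noting that commutativity entered only once, in the equality
$\per A=\sqf{Q}$. Without it, the algorithms for (ii) and (iv) still compute
$\sqf{Q}$, the variant of the permanent in which every product is ordered by
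columns. This recovers the remark on transposed permanents in \cite{BHKK}.

\begin{thebibliography}{9}

\bibitem{Bellman}
R.~Bellman, Dynamic programming treatment of the travelling salesman problem,
J.~ACM 9 (1962) 61--63.

\bibitem{BHKK}
A.~Bj\"orklund, T.~Husfeldt, P.~Kaski, M.~Koivisto, On evaluation of permanents,
arXiv:0904.3251 (2009). Our references are to this version. See also: Evaluation
of permanents in rings and semirings, Inform.\ Process.\ Lett.\ 110 (2010)
867--870.

\bibitem{Halves}
A.~Bj\"orklund, T.~Husfeldt, P.~Kaski, M.~Koivisto, Counting paths and packings
in halves, in: Proc.\ ESA 2009, Springer, pp.~578--586. arXiv:0904.3093.

\bibitem{HeldKarp}
M.~Held, R.~M.~Karp, A dynamic programming approach to sequencing problems,
J.~Soc.\ Indust.\ Appl.\ Math.\ 10 (1962) 196--210.

\bibitem{Kennes}
R.~Kennes, Computational aspects of the M\"obius transformation of graphs,
IEEE Trans.\ Systems Man Cybernet.\ 22 (1992) 201--223.

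\bibitem{KW}
I.~Koutis, R.~Williams, Limits and applications of group algebras for
parameterized problems, in: Proc.\ ICALP 2009, LNCS 5555, Springer,
pp.~653--664.

\bibitem{Lee}
H.~Lee, Power sum decompositions of elementary symmetric polynomials,
Linear Algebra Appl.\ 492 (2016) 89--97. arXiv:1508.05235.

\bibitem{Pratt}
K.~Pratt, Waring rank, parameterized and exact algorithms, in: Proc.\ FOCS 2019,
IEEE. arXiv:1807.06194.

\bibitem{Ryser}
H.~J.~Ryser, Combinatorial Mathematics, Carus Mathematical Monographs 14,
Mathematical Association of America, 1963.

\end{thebibliography}

\end{document}
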